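# A Square Law for Auditing Rényi Fairness under Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model can be exactly fair on the whole federation and unfair on the clients that respond. We ask whether a server that knows every client's statistics can rule this out. Let $\rho^\star$ be the largest Rényi correlation between predictions and sensitive groups that can arise when a proportion $\alpha$ of the federation straggles. We show that efficient audits obey a square law. For every $\alpha\in(0,1)$, if no predicted class is rare, a semidefinite program distinguishes $\rho^\star\ge\rho$ from $\rho^\star\le c_1\rho^2$. Distinguishing $\rho^\star\ge\rho$ from $\rho^\star\le c_2\rho^2$ is Unique-Games-hard, and hence NP-hard by the recently announced Unique Games Theorem. The constants do not depend on the numbers of clients and groups. For binary classifiers with a common acceptance rate $u$, we find the sharp constant as the participation rate $\delta=1-\alpha$ tends to zero. Uniformly in $\rho$ and $u$, the audit changes from easy to hard at

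$$(1+o(1))\,\rho^2\sqrt{8u(1-u)\,\delta\ln(1/\delta)}.$$

## 1 INTRODUCTION

In federated learning (FL), clients serve different populations, and some of them miss each round. Both facts affect group fairness, since the dependence between a prediction and a sensitive attribute changes with the population on which it is measured.

Ma et al. [2025] measure this dependence by Rényi correlation. Their FedRényi algorithm assembles the measure from local statistics and imputes the statistics of stragglers from similar clients. Its goal is fairness on the full federation.

That goal says little about the population left when the stragglers are gone. The server does not choose who straggles, so a guarantee for this population must cover every participation pattern. This leads to a question: *Given all local statistics, how well can an efficient server bound the Rényi correlation that stragglers could leave behind?*

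We show that the server must lose a square root. If the worst case is $\varepsilon$, it can certify a bound of order $\sqrt\varepsilon$, and in general it can certify nothing smaller. The obstacle is purely computational.

**Contributions:**

- We give a certificate that attains the square law for every straggler proportion and any number of classes (Theorem 1).
- We give a sharper certificate for binary classifiers with a common acceptance rate (Theorem 2).
- We prove hardness on federations that are exactly fair under full participation (Theorem 3). It matches the exponent for every straggler proportion, and the leading constant at low participation.

## 2 RELATED WORK

**Fairness under reweighting.** Baharlouei et al. [2020] use Rényi correlation as a centralized fairness regularizer. Mohri et al. [2019] minimize the worst loss over client mixtures. Mandal et al. [2020] and Baharlouei and Razaviyayn [2023] train classifiers whose fairness withstands perturbations of the distribution. If each client holds its own single group and the weights are unrestricted, two clients already give the worst Rényi correlation [Ordentlich and Polyanskiy, 2020]. We know of no earlier approximation threshold for Rényi correlation under a removal budget.

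**Hardness of auditing.** Kearns et al. [2018] relate subgroup auditing to agnostic learning. Broderick et al. [2020] and Moitra and Rohatgi [2022] study whether dropping data can overturn a regression. The closest hardness result is by Hopkins and Li [2019]. Under the Small-Set Expansion Hypothesis, they show that the largest shift of a mean under removal is hard to approximate within any given constant, for a sufficiently small removed fraction. For Rényi correlation, we obtain an unbounded gap at every fixed fraction, together with matching algorithms.

**Techniques.** Our reduction follows the template of Khot et al. [2007] and uses the Gaussian bounds of Mossel [2010]. Its control of small denominators is in the spirit of the "It Ain't Over Till It's Over" theorem [Mossel et al., 2010]. Gaussian threshold rounding is standard; see Charikar et al. [2006]. Raghavendra [2008] characterizes the thresholds of constraint satisfaction problems implicitly, and Ghoshal and Lee [2022] treat cardinality constraints up to constant factors. Our objective also has a normalization that depends on the solution, and this causes the square law.

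## 3 BACKGROUND AND MOTIVATION

**Notations.** Fix a model with prediction $\hat Y$ in $C$ classes, and a sensitive attribute $S\in[P]$. Client $k\in[K]$ has weight $\gamma_k$, with $\sum_k\gamma_k=1$. Its joint law $\mathcal P_k$ of $(\hat Y,S)$ is given as a rational table. We fix a rational straggler proportion $\alpha\in(0,1)$ and put $\delta=1-\alpha$ and $\ell=\ln(1/\delta)$. The standard Gaussian density is $\varphi$.

**Stragglers.** A participation pattern $z\in[0,1]^K$ records the fraction of its weight that each client delivers. Its total weight and pooled law are

$$|z|=\sum_k\gamma_kz_k,\qquad \mathcal P_z=\frac1{|z|}\sum_k\gamma_kz_k\mathcal P_k.$$

The pattern is *admissible* if $|z|\ge\delta$. We write $\mathbb E_k$ and $\mathbb E_z$ for expectations under $\mathcal P_k$ and $\mathcal P_z$. Remark 4 treats all-or-nothing participation.

**Rényi correlation.** Let $\rho(z)$ be the largest Pearson correlation between a function of $\hat Y$ and a function of $S$ under $\mathcal P_z$. It is the second singular value of the matrix with entries $\mathcal P_z(c,p)/\sqrt{\mathcal P_z[\hat Y=c]\,\mathcal P_z[S=p]}$ [Witsenhausen, 1975].

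**Masking.** The following example explains the square. Let $\hat Y$ be a uniform sign. Suppose a fraction $\lambda$ of the records have $S=\hat Y$, and the others have $S$ independent of $\hat Y$. If the others are spread evenly over the groups $\pm1$, the Rényi correlation is $\lambda$. If they lie in a third group, it is $\sqrt\lambda$. We will show that it is hard to tell whether stragglers can remove such a mask.

## 4 AUDITING RÉNYI FAIRNESS UNDER STRAGGLERS

We define the audit problem, present the certificates, and then state the matching lower bounds. The theorems are proved in Appendix A.

### 4.1 THE AUDIT PROBLEM

Define $\rho^\star=\sup_{|z|\ge\delta}\rho(z)$. For constants $0<s<\rho<1$, the problem $\mathrm{Audit}(\rho,s)$ is to distinguish $\rho^\star\ge\rho$ from $\rho^\star\le s$, given the weights and tables. Both $K$ and $P$ are part of the input.

**Assumption 1.** *(No rare class) $\mathcal P_k[\hat Y=c]\ge u_{\min}>0$ for all $k$ and $c$.*

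**Assumption 2.** *(Common acceptance rate) $\hat Y\in\{\pm1\}$ and $\mathcal P_k[\hat Y=1]=u\in(0,1)$ for all $k$.*

Assumption 2 holds, for example, when every client accepts the same share of its applicants. Under it, put $\mu=2u-1$, $\sigma=2\sqrt{u(1-u)}$ and $f=(\hat Y-\mu)/\sigma$. Then $f$ has mean zero and variance one under every $\mathcal P_z$, so

$$\rho(z)^2=\mathbb E_z\big[\mathbb E_z[f\mid S]^2\big]=\max_g\mathbb E_z[2fg(S)-g(S)^2].\tag{1}$$

### 4.2 CERTIFICATES

#### 4.2.1 Algorithm Design

For $y\in\mathbb R^K$ and $g\in\mathbb R^P$, center at the full federation by setting $f_c=\mathbb 1[\hat Y=c]-\mathcal P_{\mathbf 1}[\hat Y=c]$ and $\tilde g=g(S)-\mathbb E_{\mathbf 1}g(S)$. Define

$$A_c(y,g)=\sum_k\gamma_ky_k\mathbb E_k[f_c\tilde g],\qquad B_c(y)=\sum_k\gamma_ky_k\mathbb E_kf_c,\qquad H(y,g)=\sum_k\gamma_ky_k\mathbb E_k\tilde g.$$

Let $\|A_c\|$, $\|B_c\|$ and $\|H\|$ be their maxima over $y\in[-1,1]^K$ and $g\in[-1,1]^P$. The second is an $\ell_1$ norm. The other two can be approximated within a factor of two in polynomial time by Grothendieck's inequality [Alon and Naor, 2006].

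Under Assumption 2, put $\phi_{kp}=\mathbb E_k[f\,\mathbb 1[S=p]]$. We use the following semidefinite program over vectors $\mathbf a_k,\mathbf b_p$:

$$\begin{aligned}\max\ \ &\frac1{\sigma\delta}\sum_{k,p}\gamma_k\phi_{kp}\langle\mathbf a_k,\mathbf b_p\rangle\\ \text{s.t.}\ \ &\|\mathbf a_k\|\le1,\quad\|\mathbf b_p\|\le1,\quad\sum_k\gamma_k\|\mathbf a_k\|^2\le\delta,\quad|\langle\mathbf a_k,\mathbf b_p\rangle|\le\|\mathbf a_k\|^2.\end{aligned}\tag{2}$$

**Algorithm 1** Straggler Audit

1. Each client uploads its table once.
2. **Option I (Assumption 1).** Compute $\hat A_c\in[\|A_c\|,2\|A_c\|]$ and $\hat H\in[\|H\|,2\|H\|]$. Set $U=\sum_c(\hat A_c+\|B_c\|\hat H)/(u_{\min}\delta^2)$.
3. **Option II (Assumption 2).** Let $U$ be the value of (2).
4. Report the certificate $\rho^\star\le\sqrt U$.

#### 4.2.2 Theoretical Analysis

**Theorem 1.** *(General certificate) Under Assumption 1, Option I satisfies*

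$$(\rho^\star)^2\le U\le\frac{344\,C}{u_{\min}\alpha^2\delta^2}\,\rho^\star.$$

**Theorem 2.** *(Sharp certificate) Under Assumption 2, for every $t\ge\sqrt{\ell+2}$, Option II satisfies*

$$(\rho^\star)^2\le U\le\frac{\rho^\star}{\sigma\kappa_t},\qquad\text{where }\ \kappa_t=\frac{\alpha t\sqrt\delta}{1+2\delta t/\varphi(t)}.$$

*As $\delta\to0$, the choice $t^2=2\ell-4\ln\ell$ gives $\kappa_t=(1-O(\ln\ell/\ell))\sqrt{2\delta\ell}$.*

**Remark 1.** *Comparing $U$ with $\rho^2$ solves $\mathrm{Audit}(\rho,s)$ when $s<u_{\min}\alpha^2\delta^2\rho^2/(344C)$ for Option I, and when $s<\sigma\kappa_t\rho^2$ for Option II. The strict inequality leaves room to solve (2) approximately.*

### 4.3 OPTIMALITY OF THE CERTIFICATES

A *unique game* is a bipartite multigraph $(W,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $L$ satisfies $e=(w,v)$ if $L(v)=\pi_e(L(w))$. The value of the game is the largest fraction of edges that one labeling satisfies.

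We call a problem *UG-hard* if, for some $\epsilon>0$ and every fixed $R$, distinguishing value at least $1-\epsilon$ from value at most $\epsilon$ reduces to it in polynomial time. Khot [2002] conjectured that for every $\epsilon>0$ this distinction is NP-hard for some $R$. The preprint OpenAI [2026] announces a proof. We use that preprint only to pass from UG-hard to NP-hard.

**Theorem 3.** *(Hardness) Fix a rational $u\in(0,1)$ and $0<s<\rho<1$. Restrict the input to federations that satisfy Assumption 2 and have $\rho(\mathbf 1)=0$. Then $\mathrm{Audit}(\rho,s)$ is UG-hard in each of the following cases:*

*(i) $s\ge350\rho^2/(\sigma\alpha^3)$;*

*(ii) $\delta\le\delta_0$ and $s\ge(1+c_0\delta^{1/3}\ell)\,\sigma\rho^2\sqrt{2\delta\ell}$, where $\delta_0,c_0>0$ are absolute constants.*

**Corollary 1.** *(Square law) Fix $\alpha$, $C\ge2$ and $u_{\min}\le1/C$. There are $c_1,c_2>0$ such that, under Assumption 1, $\mathrm{Audit}(\rho,s)$ is solvable in polynomial time for $s\le c_1\rho^2$ and UG-hard for $c_2\rho^2\le s<\rho$. Under Assumption 2, as $\delta\to0$, one can take both constants to be*

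$$(1+o(1))\sqrt{8u(1-u)\,\delta\ln(1/\delta)},$$

*with error terms that depend only on $\delta$.*

*Proof.* Combine Remark 1 with Theorem 3. For $C>2$, take $u=1/C$ and split the class $-1$ uniformly at random into $C-1$ classes. This changes no Rényi correlation. □

**Remark 2.** *Letting $\rho\to0$ in (i) shows that every constant-factor approximation of $\rho^\star$ is UG-hard, for every $\alpha$. Letting $u\to0$ in (ii) shows that Assumption 1 cannot be dropped: without it, every gap $0<s<\rho<1$ is hard once $\delta\le\delta_0$.*

**Remark 3.** *The square law needs statistical heterogeneity. Under Assumption 2, suppose all clients have the same group distribution $r$. Then $\rho(z)=\|\Phi z\|_2/|z|$, where $\Phi_{pk}=\gamma_k\phi_{kp}/\sqrt{r(p)}$. Let $M=\max_{y\in[-1,1]^K}\|\Phi y\|_2$. Clearly $\rho^\star\le M/\delta$, and the patterns $(1-\alpha/2)\mathbf 1\pm\alpha y/2$ give $\rho^\star\ge\alpha M/2$. Since $M$ has an efficient constant-factor approximation [Nesterov, 1998], so does $\rho^\star$.*

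**Remark 4.** *Theorems 2 and 3 also hold for $z\in\{0,1\}^K$, with $\gamma_k=1/K$ and $\delta K$ an integer. The changes are given at the ends of their proofs.*

## 5 CONCLUSION

Efficient audits of Rényi fairness under stragglers lose a square root, and program (2) attains the best leading constant at low participation. These are worst-case results, and the hard instances have many sensitive groups. Our constants do not match when $\alpha$ is small. Finding the sharp constant there, or without a common acceptance rate, remains open.

## A THEORETICAL ANALYSIS

### A.1 PROOFS FOR SECTION 4.2

#### A.1.1 Proof of Theorem 1

For every pattern,

$$\mathrm{Cov}_z(f_c,g)=\frac{A_c(z,g)}{|z|}-\frac{B_c(z)H(z,g)}{|z|^2}.\tag{3}$$

**Validity.** Let $z$ be admissible. Put $g_c(p)=\mathcal P_z[\hat Y=c\mid S=p]\in[0,1]$, with value zero on empty groups. Bounding the second singular value by the sum of the squares of all nontrivial ones gives

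$$\rho(z)^2\le\sum_c\frac{\mathrm{Var}_z(g_c)}{\mathcal P_z[\hat Y=c]}=\sum_c\frac{\mathrm{Cov}_z(f_c,g_c)}{\mathcal P_z[\hat Y=c]}\le U,$$

where the last step uses (3).

**Tightness.** Fix $c$ and $g\in[-1,1]^P$, and put $\epsilon=\alpha/2$. For $y\in[-1,1]^K$, the pattern $z=(\mathbf 1+\epsilon y)/(1+\epsilon)$ has entries in $[\delta,1]$. Hence $|\mathrm{Cov}_z(f_c,g)|\le\rho^\star/2$.

Write $\bar y=\sum_k\gamma_ky_k$. Since $B_c(\mathbf 1)=H(\mathbf 1,g)=0$, equation (3) gives

$$\Xi(y):=(1+\epsilon\bar y)\big(A_c(\mathbf 1,g)+\epsilon A_c(y,g)\big)-\epsilon^2B_c(y)H(y,g)=(1+\epsilon\bar y)^2\,\mathrm{Cov}_z(f_c,g).$$

Thus $|\Xi(y)|\le2\rho^\star$, and $y=0$ gives $|A_c(\mathbf 1,g)|\le\rho^\star/2$. The odd part of $\Xi$ is $\epsilon(A_c(y,g)+\bar yA_c(\mathbf 1,g))$, so $\epsilon|A_c(y,g)|\le3\rho^\star$. Substituting this back yields

$$|B_c(y)H(y,g)|\le M:=8\rho^\star/\epsilon^2\qquad\text{for all }y\in[-1,1]^K.$$

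For $y_1,y_2$ in the cube, let $X=B_c(y_1)H(y_2,g)$ and $X'=B_c(y_2)H(y_1,g)$. The last bound at $y_1$ and $y_2$ gives $|XX'|\le M^2$. At $(y_1\pm y_2)/2$ it gives $|X+X'|\le4M$. Together these force $|X|\le5M$. Therefore

$$\|A_c\|+\|B_c\|\|H\|\le43\rho^\star/\epsilon^2=172\rho^\star/\alpha^2.$$

Summing over $c$ and including the approximation factor of two completes the proof. □

#### A.1.2 Proof of Theorem 2

**Validity.** Rescale an admissible $z$ so that $|z|=\delta$, which does not change $\mathcal P_z$. Let $g(p)=\mathbb E_z[\hat Y\mid S=p]\in[-1,1]$, with value zero on empty groups. In $L^2[0,1]$, take $\mathbf a_k=\mathbb 1_{[0,z_k]}$ and let $\mathbf b_p$ be the constant $g(p)$. These vectors are feasible. Their objective is $\mathbb E_z[fg]/\sigma$, which equals $\rho(z)^2$ by (1).

**Rounding.** Take an optimal solution of (2). Let $Z$ be a standard Gaussian vector and put $g(p)=\langle Z,\mathbf b_p\rangle$. With $v_k=\|\mathbf a_k\|^2$, define

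$$t_k=\sqrt{t^2+\ln(\delta/v_k)},\qquad I_k=\mathbb 1\big[\langle Z,\mathbf a_k\rangle\ge t_k\sqrt{v_k}\big],\qquad z_k=\delta+\alpha I_k.$$

Set $I_k=0$ if $v_k=0$. The pattern $z$ is always admissible. The thresholds satisfy $t_k^2\ge2$ and $\varphi(t_k)=\Lambda\sqrt{v_k}$, where $\Lambda=\varphi(t)/\sqrt\delta$. Decomposing $\mathbf b_p$ along $\mathbf a_k$ gives

$$\mathbb E[I_kg(p)]=\Lambda\langle\mathbf a_k,\mathbf b_p\rangle,\tag{4}$$

$$\mathbb E[I_kg(p)^2]=\|\mathbf b_p\|^2\,\mathbb EI_k+\frac{\langle\mathbf a_k,\mathbf b_p\rangle^2}{v_k}\,t_k\varphi(t_k)\le\mathbb EI_k+v_k.\tag{5}$$

The inequality uses the last constraint of (2) and $t_k\varphi(t_k)\le1$.

Let $h(v)=\sqrt{v/T}$ with $T=t^2+\ln(\delta/v)$, and set $h(0)=0$. This function is increasing on $[0,1]$. It is also concave there, because $h''(v)=\frac14v^{-3/2}T^{-5/2}(3-T^2)$ and $T\ge2$. The tail bound $\mathbb EI_k\le\varphi(t_k)/t_k=\Lambda h(v_k)$ and Jensen's inequality give

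$$\sum_k\gamma_k\mathbb EI_k\le\Lambda h(\delta)=\varphi(t)/t.\tag{6}$$

For every outcome of $Z$, the definition of $\rho^\star$ implies

$$|z|\,\mathbb E_z[fg]\le\rho^\star|z|\sqrt{\mathbb E_zg^2}\le\frac{\rho^\star}2\big(|z|+|z|\,\mathbb E_zg^2\big).\tag{7}$$

Now average over $Z$. By (4) and $\mathbb Eg(p)=0$, the left side has mean $\alpha\Lambda\sigma\delta U$. By (5) and (6), both $|z|$ and $|z|\,\mathbb E_zg^2$ have mean at most $\varphi(t)/t+2\delta$. Hence

$$\alpha\sqrt\delta\,\varphi(t)\,\sigma U\le\rho^\star\big(\varphi(t)/t+2\delta\big),$$

which is the claimed bound. For $t^2=2\ell-4\ln\ell$ we have $\varphi(t)=\delta\ell^2/\sqrt{2\pi}$, and the asymptotic form follows.

For Remark 4, use $z_k=\max(I_k,\mathbb 1[k\in\mathcal B])$, where $\mathcal B$ is an independent uniform set of $\delta K$ clients. This pattern is admissible, and $\mathbb E[z_k\mid Z]=\delta+\alpha I_k$. The two ends of (7) are linear in $z$, so their means are unchanged. □

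### A.2 PROOFS FOR SECTION 4.3

#### A.2.1 Proof of Theorem 3

Both cases follow from one reduction.

**Proposition 1.** *Fix rationals $\lambda\in(0,1]$, $\eta\in(\delta,1)$ and $0<b\le\min(1,\alpha/\delta)$, and a number $q\ge2$. Put*

$$r_1^2=\frac{b^2\delta}\alpha,\qquad r_2^2=\frac{\delta(1-\eta)}{\alpha\eta},\qquad\theta=\frac{q+1}{q-1}r_1^2,\qquad\omega=(q+1)\max(r_1^2,r_2^2).$$

*Suppose $\omega\le1/8$. Let $\lambda'=\lambda(1-\eta)$ if $\lambda<1$, and $\lambda'=1$ if $\lambda=1$. For every $\varepsilon>0$, on federations that satisfy Assumption 2 and have $\rho(\mathbf 1)=0$, it is UG-hard to distinguish*

$$(\rho^\star)^2\ge\frac{\lambda'\sigma^2b^2}{1-\mu^2b^2}-\varepsilon\qquad\text{from}\qquad(\rho^\star)^2\le2\sigma^2\lambda^2\theta\,\delta^{-4\omega}\ell+\varepsilon.$$

It suffices to choose parameters for which the first main term exceeds $\rho^2$ and the second is below $s^2$.

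**Case (i).** Take $q=2$, $b=\alpha/5$ and $\eta=1-\alpha/25$. Then $\omega\le3/25$ and $\theta=3\alpha\delta/25$. Choose a rational $\lambda$ with $625<\lambda\sigma^2\alpha^3/\rho^2<700$. Since $s<\rho$ forces $\rho<\sigma\alpha^3/350$, we have $\lambda<1$.

The first term is at least $\lambda\sigma^2\alpha^3/625>\rho^2$. Since $\sqrt\delta\,\ell\le2/e$, the second is below $\sigma^2\lambda^2/4<s^2$.

**Case (ii).** Take $q=\lceil\delta^{-1/3}\rceil$, $\eta=1/q$ and $b=1$. Then $\omega=O(\delta^{1/3})$ and $\theta=(1+O(\delta^{1/3}))\delta$. If $\rho^2<1-3\eta$, choose a rational $\lambda$ between $\rho^2/(1-2\eta)$ and $\rho^2/(1-3\eta)$. Otherwise take $\lambda=1$.

Since $\sigma^2=1-\mu^2$, the first term is $\lambda'>\rho^2$. In both cases $\lambda\le\rho^2/(1-3\eta)$, so the second term is at most $(1+O(\delta^{1/3}\ell))\,2\sigma^2\rho^4\delta\ell$. The implied constant is absolute. □

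#### A.2.2 Proof of Proposition 1

**Construction.** Fix a small rational $\xi>0$. The noise operation $\mathcal N$ replaces each bit of a string, independently with probability $\xi$, by a fresh Bernoulli($\delta$) bit. We also use two channels, applied independently to each bit.

- The *sign channel* outputs a sign with mean $b$ on input 1, and with mean $-b\delta/\alpha$ on input 0.
- The *mask channel* outputs 1 on input 1, and a Bernoulli($(\eta-\delta)/\alpha$) bit on input 0.

On a Bernoulli($\delta$) input, the outputs are a uniform sign and a Bernoulli($\eta$) bit. Their correlations with the input are $r_1$ and $r_2$.

Given a unique game, the clients are the pairs $(v,x)\in V\times\{0,1\}^R$. A client's weight is its probability when $v$ is the endpoint of a uniform edge and $x$ has independent Bernoulli($\delta$) bits. The groups are the triples $(w,y,m)\in W\times\{\pm1\}^R\times\{0,1\}^R$. Client $(v,x)$ draws a record as follows.

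1. Pick a uniform edge $e=(w,v)$ at $v$. Put $x'=\mathcal N\big((x_{\pi_e(i)})_{i\in[R]}\big)$ and $x''=\mathcal N(x')$.
2. Independently draw $\hat Y$, equal to 1 with probability $u$.
3. With probability $\lambda$, make a *signal record*. Obtain $y'$ from $x''$ by the sign channel and set $y=\hat Yy'$. Draw $m$ with independent Bernoulli($\eta$) bits.
4. Otherwise make a *masking record*. Draw $y$ uniformly, and obtain $m$ from $x''$ by the mask channel.
5. Output $\hat Y$ and $S=(w,y,m)$.

For fixed $R$, the tables are computable in polynomial time. Assumption 2 holds by step 2.

**The objective.** Fix an admissible $z$. Draw a client by weight and let it draw a record. Define

$$z_w(x')=\mathbb E[z_{(v,x)}\mid w,x'],\qquad\zeta_w=\mathbb Ez_w(x'),$$

so that $\mathbb E_w\zeta_w=|z|$. Let $F_w(y')$ and $N_w(m)$ be the conditional means of $z_w(x')$ given the output of the sign channel and of the mask channel, respectively.

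Consider the product law on groups in which $w$ is the endpoint of a uniform edge, $y$ is uniform, and $m$ has Bernoulli($\eta$) bits. Relative to it, the measure $|z|\,\mathcal P_z(\hat Y=c,\cdot\,)$ has density

$$\mathbb P[\hat Y=c]\,\big(\lambda F_w(cy)+(1-\lambda)N_w(m)\big),\qquad c=\pm1.$$

Since $uf(1)=-(1-u)f(-1)=\sigma/2$, equation (1) becomes

$$|z|\,\rho(z)^2=\mathbb E_wJ_w,\qquad J_w=\mathbb E_{y,m}\frac{\Delta^2}{D},\tag{8}$$

where $0/0=0$ and

$$\Delta=\frac{\sigma\lambda}2\big(F_w(y)-F_w(-y)\big),\qquad D=\lambda uF_w(y)+\lambda(1-u)F_w(-y)+(1-\lambda)N_w(m).$$

The ratio $\Delta/D$ is a conditional mean of $f$. Hence $|\Delta|\le\|f\|_\infty D$, and Jensen's inequality gives $J_w\le\zeta_w\le1$. For $z=\mathbf 1$ we have $F_w\equiv1$, so $\rho(\mathbf 1)=0$.

The influence $\mathrm{Inf}_i$ of a function is its expected conditional variance in coordinate $i$, here under independent Bernoulli($\delta$) bits. The next lemma, proved in Section A.2.3, says that patterns without influential coordinates cannot remove the mask.

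**Lemma 1.** *Let $\psi(\zeta)=\zeta^{1-4\omega}\ln(1/\zeta)$, with $\psi(0)=0$. For every $\varepsilon_1>0$ there is $\tau>0$, independent of $R$, such that $\max_i\mathrm{Inf}_i(z_w)\le\tau$ implies*

$$J_w\le2\sigma^2\lambda^2\theta\,\psi(\zeta_w)+\varepsilon_1.$$

**Completeness.** Suppose a labeling $L$ satisfies at least a fraction $1-\xi$ of the edges. Take $z_{(v,x)}=x_{L(v)}$, so that $|z|=\delta$, and write $i=L(w)$. Under $\mathcal P_z$, we have $x''_i=1$ with probability at least $1-3\xi$.

Condition on $x''_i=1$. The event $m_i=0$ then occurs only for signal records, and has probability $\lambda(1-\eta)$. Given this event, $y_i$ has mean $\mu b$ and $\mathbb E[fy_i]=\sigma b$. Take

$$g(w,y,m)=\mathbb 1[m_i=0]\,\frac{\sigma b\,(y_i-\mu b)}{1-\mu^2b^2},$$

omitting the indicator if $\lambda=1$. The mean of $2fg-g^2$ given $x''_i=1$ is $\lambda'\sigma^2b^2/(1-\mu^2b^2)$. Both $f$ and $g$ are bounded in terms of $u$. So (1) gives the first alternative once $\xi$ is small enough, and we fix such a $\xi$.

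**Soundness.** Put $\varepsilon_1=\varepsilon\delta/2$ and take $\tau$ from Lemma 1. Suppose the game has value at most $\varepsilon_1\tau^2\xi/4$. Call $w$ *bad* if $\mathrm{Inf}_i(z_w)>\tau$ for some $i$, and label it by such an $i$.

Let $\tilde z_v(x)=\mathbb Ez_{(v,\mathcal N(x))}$. Noise multiplies Fourier coefficients of degree $d$ by $(1-\xi)^d$, so

$$\sum_j\mathrm{Inf}_j(\tilde z_v)\le\max_d\,d(1-\xi)^{2d}\le1/\xi.$$

Thus $v$ has at most $2/(\tau\xi)$ coordinates of influence at least $\tau/2$. Label $v$ by a uniform one of these, if there are any.

By reversibility of $\mathcal N$, the function $z_w$ is the average of the permuted functions $\tilde z_v$ over the edges at $w$. Influences are convex and at most 1. So for bad $w$, at least a fraction $\tau/2$ of these edges have $\mathrm{Inf}_{\pi_e(i)}(\tilde z_v)\ge\tau/2$. The labeling therefore satisfies an expected fraction at least $\mathbb P[w\text{ bad}]\,\tau^2\xi/4$ of the edges. Hence $\mathbb P[w\text{ bad}]\le\varepsilon_1$.

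With $\beta=1-4\omega\in[1/2,1]$, we have

$$\psi''(\zeta)=\zeta^{\beta-2}\big[\beta(\beta-1)\ln(1/\zeta)-(2\beta-1)\big]\le0.$$

Equation (8), Lemma 1 and Jensen's inequality now give

$$|z|\,\rho(z)^2\le2\sigma^2\lambda^2\theta\,\psi(|z|)+2\varepsilon_1.$$

Since $\psi(\zeta)/\zeta$ is decreasing and $|z|\ge\delta$, the second alternative follows.

For Remark 4, the completeness pattern is already all-or-nothing. The weights have a common denominator of polynomial size, so the clients can be split into equally weighted copies, with $\delta K$ an integer. This does not change the set of fractional pooled laws. □

#### A.2.3 Proof of Lemma 1

Let $T_r$ be the Gaussian noise operator with correlation $r$. Let $\chi_\zeta$ be the indicator of the left half-line of Gaussian measure $\zeta$, and put $G_{r,\zeta}=T_r\chi_\zeta$. Write $q'=q/(q-1)$. We need two technical lemmas.

**Lemma 2.** *Fix a pair of bits with full support and correlation at most $r<1$ in absolute value. Let $(X,Y)$ consist of $R$ independent copies. For every $\epsilon>0$ there is $\tau>0$, independent of $R$, with the following property. If $a(X)\in[0,1]$ has mean $\zeta$ and all influences at most $\tau$, then every convex $\Psi\in C^2[0,1]$ satisfies*

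$$\mathbb E\Psi\big(\mathbb E[a(X)\mid Y]\big)\le\mathbb E\Psi(G_{r,\zeta})+\epsilon\big(\Psi'(1)-\Psi'(0)\big).$$

**Lemma 3.** *For $\zeta\in(0,1]$ and $j=1,2$,*

$$\|G_{r_1,\zeta}-\zeta\|_{2q'}^2\le2\theta\,\zeta^{2-2\omega}\ln(1/\zeta),\qquad\|1/G_{r_j,\zeta}\|_q\le\zeta^{-1-2\omega}.$$

We now prove Lemma 1, dropping the subscript $w$. The case $\zeta=0$ is trivial. Put $\nu=\varepsilon_1/(2\|f\|_\infty^2)$. Wherever $D>0$,

$$\frac{\Delta^2}D-\frac{\Delta^2}{D+\nu}\le\frac{\nu\Delta^2}{D^2}\le\frac{\varepsilon_1}2.$$

The variables $F(y)$ and $F(-y)$ have the same law, so $\|\Delta\|_{2q'}\le\sigma\lambda\|F-\zeta\|_{2q'}$. Moreover, $D$ is a convex combination of $F(y)$, $F(-y)$ and $N(m)$. Hölder's inequality and the convexity of $x\mapsto(x+\nu)^{-q}$ therefore give

$$J\le\sigma^2\lambda^2\big(\mathbb E|F-\zeta|^{2q'}\big)^{1/q'}\max\big\{\mathbb E(F+\nu)^{-q},\,\mathbb E(N+\nu)^{-q}\big\}^{1/q}+\frac{\varepsilon_1}2.$$

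Because of the second noise step, the pairs formed by $x'_i$ and the two channel outputs have full support. Their correlations are $(1-\xi)r_1$ and $(1-\xi)r_2$. By Lemma 2, each of the three expectations exceeds its Gaussian counterpart by at most an error that tends to zero with $\tau$, uniformly in $\zeta$ and $R$.

The counterparts are bounded by $\max(1,\nu^{-q})$. By uniform continuity, substituting them costs at most $\varepsilon_1/2$ when $\tau$ is small. Finally, drop $\nu$ from the denominators and multiply the two bounds of Lemma 3. □

#### A.2.4 Proof of Lemma 2

We use Theorem 1.14 and Proposition 1.15 of Mossel [2010]. For a pair as in the lemma, they give $\tau>0$ such that

$$\mathbb E[a(X)h(Y)]\le\mathbb E[G_{r,\mathbb Ea}\,\chi_{\mathbb Eh}]+\epsilon$$

whenever $a$ and $h$ take values in $[0,1]$ and $\min(\mathrm{Inf}_ia,\mathrm{Inf}_ih)\le\tau$ for all $i$.

Put $F=\mathbb E[a(X)\mid Y]$. For $x\in[0,1]$, take $h=\mathbb 1[F>x]$. Then

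$$\mathbb E(F-x)_+=\mathbb E[ah]-x\,\mathbb Eh\le\mathbb E[(G_{r,\zeta}-x)\chi_{\mathbb Eh}]+\epsilon\le\mathbb E(G_{r,\zeta}-x)_++\epsilon.$$

Both $F$ and $G_{r,\zeta}$ have mean $\zeta$. The claim follows from Taylor's formula

$$\Psi(F)=\Psi(0)+\Psi'(0)F+\int_0^1(F-x)_+\Psi''(x)\,dx.\qquad\square$$

#### A.2.5 Proof of Lemma 3

Gaussian hypercontractivity [Nelson, 1973] states that $\|T_rh\|_{p_2}\le\|h\|_{p_1}$ if $1<p_1\le p_2$ and $r^2\le(p_1-1)/(p_2-1)$. We have $r_1^2=\theta/(2q'-1)$ and $\theta\le\omega$. Two applications give

$$\|G_{r_1,\zeta}-\zeta\|_{2q'}^2\le\|T_{\sqrt\theta}\chi_\zeta\|_2^2-\zeta^2\le\zeta^{2/(1+\theta)}-\zeta^2\le\zeta^{2-2\theta}(1-\zeta^{2\theta})\le2\theta\,\zeta^{2-2\omega}\ln(1/\zeta).$$

Reverse hypercontractivity [Borell, 1982] states that $\|T_rh\|_{p_2}\ge\|h\|_{p_1}$ if $h\ge0$, $p_2\le p_1<1$ and $r^2\le(1-p_1)/(1-p_2)$. Take $p_1=1-\omega$ and $p_2=-q$, which the definition of $\omega$ permits. Then

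$$\|1/G_{r_j,\zeta}\|_q\le\zeta^{-1/(1-\omega)}\le\zeta^{-1-2\omega}.\qquad\square$$
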